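\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.65cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\title{A Sharp Threshold for Adaptive Stabilizability\\ of Continuous-Time Linear Stochastic Systems\\ with Hidden Jump-Diffusion Parameters}
\author{Claude}
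\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
For continuous-time linear systems driven by a finite Markov chain with distinguishable modes, Z.~Guo (2026) showed that hiding the mode does not reduce the stabilizing capability of state feedback. We determine how far this principle extends when the parameter can drift as well as jump. The parameter is a jump-diffusion on a compact set, with smooth coefficients and bounded jump rate, and is assumed recoverable from the path of the system matrices. Suppose that this path has $k$ derivatives, and $\kappa\ge k$ derivatives between jumps. Suppose also that the matrices are identifiable from brackets of the input matrix of weight at most $w$. If $w<k+\kappa+1$, then adaptive and non-adaptive stabilizability, in the sense of exponential mean-square boundedness, are both equivalent to the existence of a positive definite solution of one Riccati equation. This inequality cannot be relaxed. For all finite $k\le\kappa$ there is a system with $w=k+\kappa+1$ that is stabilized at a prescribed exponential rate when the parameter is observed, but whose second moment grows at least at that rate under every admissible adaptive feedback. Thus continuous observation of an identifiable system does not by itself remove the cost of adaptation.
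\end{abstract}

\section{Introduction}\label{sec:introduction}
A basic question about feedback is how much of its stabilizing capability is lost when the plant is not known~\cite{Guo2020}. For time-varying plants the question has a precise form. Let the system matrices be known functions of a Markov process with known law. A non-adaptive controller observes the state and this parameter, while an adaptive controller observes only the state. When can the second stabilize everything that the first can? Plants change abruptly through failures and gradually through wear or varying load, so the question should be asked for parameters that both jump and drift.

For an observed finite Markov chain, mean-square stabilizability is decided by coupled Riccati equations~\cite{FangLoparo2002}. For a hidden chain, Caines and Zhang~\cite{CainesZhang1995} and Bercu, Dufour, and Yin~\cite{BercuDufourYin2009} obtained sufficient conditions by nonlinear filtering. In discrete time, Xue and L.~Guo~\cite{XueGuo2001} found an exact criterion under a rank assumption, and it can be more restrictive than the criterion for an observed chain. In continuous time, Z.~Guo~\cite{ZGuo2026} recently proved that the two criteria coincide for an irreducible finite chain, under nondegenerate noise and an observability condition on pairs of modes. That theorem is our starting point.

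It suggests that continuous observation is what makes adaptation free, and several deterministic results point the same way. Under a convexity assumption, Blanchini~\cite{Blanchini2000} showed that measuring an arbitrarily varying parameter does not help continuous-time state-feedback stabilization. Miller and his collaborators developed periodic controllers that alternate between a short estimation phase and a control phase~\cite{LuoMiller2002}. These handle sufficiently slow switching among infinitely many plants~\cite{Vale2009}, and rapid variation of a scalar parameter in plants of relative degree one~\cite{Simard2019}.

The argument in~\cite{ZGuo2026}, however, uses the fact that the parameter takes finitely many values and is exactly constant on most short intervals. A drifting parameter obstructs identification in two ways. It blurs the response to a probing input, and it turns that input into a disturbance. This is Feldbaum's conflict between learning and regulation~\cite{Feldbaum1960}, and the issue is whether fast probing can always resolve it.

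We study this issue for smooth jump-diffusions on a compact set with bounded jump rate, assuming that the parameter can be recovered from the path of the system matrices. Three indices enter. The path of the matrices has $k$ derivatives, and $\kappa\ge k$ derivatives between jumps. The \emph{depth} $w$ measures how far the input must travel through the system before it reveals the matrices; an integration counts $1$ and a passage through parameter noise counts $1/2$. Stabilizability is understood as exponential mean-square boundedness.

We prove two results. First, if
\begin{equation}\label{eq:threshold}
 w<k+\kappa+1,
\end{equation}
then adaptive stabilizability, non-adaptive stabilizability, and positive definite solvability of a Riccati equation are equivalent. Finite chains have $\kappa=\infty$, which explains why no threshold appears in~\cite{ZGuo2026}. The result also covers continua of modes and diffusing parameters. The periodic structure of our controller follows~\cite{LuoMiller2002,ZGuo2026}; the new ingredient is an experiment that identifies drifting matrices while displacing the state by an arbitrarily small relative amount.

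Second, for all finite $k\le\kappa$, the equivalence fails for some system with $w=k+\kappa+1$, by an arbitrarily large margin in the exponential rate. The failure holds against every admissible causal feedback, and the parameter needs only one Brownian motion. We know of no earlier separation of this kind for continuous-time linear systems with additive noise, full state observation, and matrices identifiable through the input.

Section~\ref{sec:model} describes the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:conclusion} contains closing remarks. Three auxiliary proofs are placed in the appendices.

\medskip\noindent\textbf{Notation.}
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_2=(\E|Z|^2)^{1/2}$. The order on symmetric matrices is written $\preceq$, and $\partial$ is the time derivative. Positive constants $C$ and $c$ may change from line to line and, unless stated otherwise, do not depend on the initial condition.

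\section{Model and Preliminaries}\label{sec:model}
Consider the system
\begin{equation}\label{eq:model}
 dx_t=(A(\theta_t)x_t+B(\theta_t)u_t)\,dt+D\,dW_t,\qquad x_0=\xi,\quad\theta_0=\vartheta,
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, and a standard Brownian motion $W$. Put $\Sigma=DD^\top$ and $H=(A,B)$. The parameter $\theta$ takes values in a compact set $\Theta\subset\R^q$. It jumps according to a rate kernel $\Lambda(\vartheta,d\vartheta')$, and between jumps it solves
\begin{equation}\label{eq:parameter}
 d\theta_t=\sigma_0(\theta_t)\,dt+\sum_{l=1}^d\sigma_l(\theta_t)\,dV^l_t,
\end{equation}
where $V$ is a standard Brownian motion. On smooth functions its generator is
\[
 \cL f(\vartheta)=\cL_0f(\vartheta)+\int_\Theta(f(\vartheta')-f(\vartheta))\Lambda(\vartheta,d\vartheta'),\qquad
 \cL_0f=\sigma_0\cdot\nabla f+\frac12\sum_{l=1}^d\sigma_l^\top(\nabla^2f)\sigma_l.
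\]
For $l\ge1$, write $\cL_lf=\sigma_l\cdot\nabla f$. A finite chain is the case in which $\Theta$ is finite and all $\sigma_l$ vanish. The data $A,B,D,\sigma_l,\Lambda$ are known to the controller.

Let $\cG_t$ be the augmented filtration of $(W,V,\theta)$. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(\theta_t)x$. Subscripts on $\Prob$ and $\E$ indicate the initial condition. We use the feedback classes of~\cite{ZGuo2026}.

\begin{definition}\label{def:admissible}
An \emph{adaptive} feedback is a measurable causal rule $u_t=\mathcal U_t(x_{[0,t]})$. A \emph{non-adaptive} feedback is a measurable causal rule $u_t=\mathcal U_t(x_{[0,t]},\theta_{[0,t]})$. A feedback is \emph{admissible} if, from every initial pair, the closed loop has a unique global strong solution and $\E\int_0^T|u_t|^2dt<\infty$ for all finite $T$.
\end{definition}

\begin{definition}\label{def:stabilizability}
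System~\eqref{eq:model} is \emph{adaptively} (respectively, \emph{non-adaptively}) \emph{stabilizable} if there are an admissible feedback of that class and constants $C,\gamma>0$ such that
\begin{equation}\label{eq:stabilizable}
 \E_{\xi,\vartheta}|x_t|^2\le Ce^{-\gamma t}|\xi|^2+C,\qquad t\ge0,\quad(\xi,\vartheta)\in\R^n\times\Theta.
\end{equation}
\end{definition}

The weaker requirement $\sup_t\E|x_t|^2<\infty$ used in~\cite{ZGuo2026} is treated in Remark~\ref{rem:bounded}.

\section{Main Results}\label{sec:results}
The first two assumptions concern regularity.

\medskip\noindent\textbf{A1.} The Brownian motion $W$ is independent of $(V,\theta)$.

\medskip\noindent\textbf{A2.} The functions $A,B,\sigma_0,\ldots,\sigma_d$ are smooth and compactly supported on $\R^q$, and~\eqref{eq:parameter} leaves $\Theta$ invariant. The measures $\Lambda(\vartheta,\cdot)$ on $\Theta$ are finite and depend weakly continuously on $\vartheta$.

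\medskip
Under A2, $\theta$ is a Feller process with bounded jump rate, and $\E_\vartheta\sup_{s\le t}|\theta_s-\vartheta|^2\le Ct$. From now on $\cL$ is its generator on $C(\Theta)$, applied to matrices entrywise.

\begin{definition}\label{def:order}
Let $k\ge0$ be an integer, let $\kappa\ge k$ be an integer or $\infty$, and put $H_j=\cL_0^jH$. The system has \emph{order} $(k,\kappa)$ if, for all $\vartheta\in\Theta$,
\[
 \cL_lH_j(\vartheta)=0\quad(l\ge1,\ j<\kappa),\qquad
 H_j(\vartheta')=H_j(\vartheta)\ \text{ for $\Lambda(\vartheta,\cdot)$-a.e. }\vartheta'\quad(j<k).
\]
\end{definition}

By It\^o's formula, the path $t\mapsto H(\theta_t)$ then has bounded weak derivatives $H_j(\theta_t)$ for $j\le k$, and between jumps it has them for $j\le\kappa$. Every system has order $(0,0)$. If $\theta$ has no Brownian part, the system has order $(0,\infty)$.

Next consider words $\alpha$ in the letters $0,1,\ldots,d$. The \emph{weight} $|\alpha|$ counts $1$ for each zero and $1/2$ for each other letter. We write $0^j$ for the word of $j$ zeros. Define the \emph{brackets} of $B$ by
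\begin{equation}\label{eq:brackets}
 B_\emptyset=B,\qquad B_{(0,\alpha)}=\cL_0B_\alpha-AB_\alpha,\qquad B_{(l,\alpha)}=\cL_lB_\alpha\quad(l\ge1).
\end{equation}
For a deterministic parameter, the $B_{0^j}$ are the controllability matrices of Silverman and Meadows~\cite{SilvermanMeadows1967}. For a pure jump parameter, $B_{0^j}=(-A)^jB$. The identifiability assumption involves a depth $w\in\{0,\frac12,1,\ldots\}$.

\medskip\noindent\textbf{A3($w$).} If $\vartheta,\vartheta'\in\Theta$ satisfy $B(\vartheta')=B(\vartheta)\ne0$ and
\begin{equation}\label{eq:depth}
 (A(\vartheta')-A(\vartheta))B_\alpha(\vartheta)=0\qquad\text{for all }|\alpha|\le w,
\end{equation}
then $A(\vartheta')=A(\vartheta)$.

\medskip\noindent\textbf{A4.} For each $\varepsilon>0$ there are times $0\le s_1<\dots<s_J\le\varepsilon$ and a continuous map $\mathcal R$ such that
\[
 \Prob_\vartheta\bigl(|\mathcal R(H(\theta_{s_1}),\ldots,H(\theta_{s_J}))-\vartheta|>\varepsilon\bigr)\le\varepsilon,\qquad\vartheta\in\Theta.
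\]

Assumption A4 holds whenever $H$ is injective on $\Theta$. The more general form allows $\theta$ to contain derivatives of the matrices, as is needed to describe a differentiable random path by a Markov process.

\begin{remark}\label{rem:comparison}
For a finite chain, \cite{ZGuo2026} assumes that there is a gain $L$ such that, with $F_i=A_i-B_iL$, the pair $(F_i-F_j,F_i)$ is observable for all $i\ne j$. This makes $H$ injective, and it implies A3($n-1$). Indeed, if $B_i=B_j\ne0$ and~\eqref{eq:depth} holds, then $F_i-F_j$ vanishes on the reachable subspace of $(A_i,B_i)$. That subspace is nonzero and $F_i$-invariant, so $i=j$.
\end{remark}

The Riccati equation of the problem is
\begin{equation}\label{eq:riccati}
 \cL P+A^\top P+PA-PBB^\top P+I_n=0\qquad\text{on }\Theta,
\end{equation}
where $P$ is a symmetric matrix function in the domain of $\cL$. For a finite chain it is the usual coupled system.

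\begin{theorem}\label{thm:main}
Suppose that A1, A2, A3($w$), and A4 hold, and that the system has order $(k,\kappa)$ with $w<k+\kappa+1$. Then the following are equivalent:
\begin{enumerate}
 \item[\textnormal{(i)}] System~\eqref{eq:model} is adaptively stabilizable.
 \item[\textnormal{(ii)}] System~\eqref{eq:model} is non-adaptively stabilizable.
 \item[\textnormal{(iii)}] Equation~\eqref{eq:riccati} has a solution with $P(\vartheta)\succ0$ for all $\vartheta\in\Theta$.
\end{enumerate}
In that case the adaptive feedback can be chosen so that $\E|u_t|^2$ also satisfies a bound of the form~\eqref{eq:stabilizable}.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $0\le k\le\kappa$ be integers, $w=k+\kappa+1$, and $\gamma_0>0$. There is a system of order $(k,\kappa)$, with $n=2w+6$, $d=1$, and $D=I_n$, that satisfies A1, A2, A3($w$), and A4 and has the following properties:
\begin{enumerate}
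 \item[\textnormal{(a)}] An admissible non-adaptive feedback achieves~\eqref{eq:stabilizable} with $\gamma=\gamma_0$.
 \item[\textnormal{(b)}] For every admissible adaptive feedback and every initial pair,
 \[
  \liminf_{t\to\infty}\frac1t\log\E_{\xi,\vartheta}|x_t|^2\ge\gamma_0.
 \]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cases}
Under A1 and A2, Theorem~\ref{thm:main} applies in each of the following cases.
\begin{enumerate}
 \item The parameter $\theta=(A,B)$ is a pure jump process on a compact set of controllable pairs, or more generally of pairs with distinct transfer functions $(sI-A)^{-1}B$. Here $w=n-1$ and $\kappa=\infty$. The switching need not be slow.
 \item A4 holds and $\rank(B,\cL_1B,\ldots,\cL_dB)=n$ on $\Theta$. Here $w=1/2$, so order $(0,0)$ suffices in every dimension. Noise in the input matrix thus helps identification.
 \item A4 holds, the order is $(k,k)$, and $\rank(B,B_0,\ldots,B_{0^{2k}})=n$ on $\Theta$. Thus $k$ derivatives suffice for controllability index $2k+1$.
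\end{enumerate}
\end{remark}

\begin{remark}\label{rem:heuristic}
The following heuristic explains~\eqref{eq:threshold}. Let the state have unit size, and apply an oscillating input of height $\eta/\delta$ for time $\delta$. Its signal at depth $w$ has size $\eta\delta^w$. This must exceed $\delta^{\kappa+1/2}$, the typical error in extrapolating the drift. Meanwhile, unpredictable changes of the matrices turn the input into a displacement of root-mean-square size $\eta\delta^{k+1/2}$, which must be small. Both demands can be met as $\delta\to0$ exactly when $w<k+\kappa+1$.
\end{remark}

\begin{remark}\label{rem:bounded}
Suppose in addition that $\Sigma\succ0$ and that, for some $t_0>0$ and some probability measure $\pi$,
\begin{equation}\label{eq:mixing}
 c\,\pi\le\Prob_\vartheta(\theta_{t_0}\in\cdot)\le C\pi,\qquad\vartheta\in\Theta.
\end{equation}
Then Theorem~\ref{thm:main} remains true if~\eqref{eq:stabilizable} is replaced in Definition~\ref{def:stabilizability} by $\sup_t\E_{\xi,\vartheta}|x_t|^2<\infty$; see Appendix~\ref{app:bounded}. Irreducible finite chains satisfy~\eqref{eq:mixing}. With Remark~\ref{rem:comparison}, this recovers the equivalence of (i)--(iii) in~\cite[Theorem~3.1]{ZGuo2026}. Theorem~\ref{thm:sharp} separates the two feedback classes under either definition.
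\end{remark}

\section{Proof of the Main Results}\label{sec:proof}
\subsection{Auxiliary lemmas}
Throughout this subsection A1 and A2 hold. The first lemma collects standard facts of linear-quadratic control; Appendix~\ref{app:riccati} verifies them in our setting. Inside expectations, functions on $\Theta$ are evaluated at $\theta_t$.

\begin{lemma}\label{lem:riccati}
Let $u$ be $\cG_t$-progressive with finite expected energy on bounded intervals. For symmetric $P$ in the domain of $\cL$, the function $\E[x_t^\top Px_t]$ is locally absolutely continuous, and
\begin{equation}\label{eq:ito}
 \frac d{dt}\E[x_t^\top Px_t]=\E\bigl[x_t^\top(\cL P+A^\top P+PA)x_t+2x_t^\top PBu_t+\tr(\Sigma P)\bigr].
\end{equation}
For $S,Q\in\{0,I_n\}$ and $r>0$, the equation
\begin{equation}\label{eq:finite-riccati}
 \partial P_t=\cL P_t+A^\top P_t+P_tA-r^{-1}P_tBB^\top P_t+Q,\qquad P_0=S,
\end{equation}
has a global solution $P_t\succeq0$, continuous on $\Theta$, and
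\begin{multline}\label{eq:squares}
 \E\Bigl[x_T^\top Sx_T+\int_0^T(x_t^\top Qx_t+r|u_t|^2)\,dt\Bigr]\\
 =\xi^\top P_T(\vartheta)\xi+\E\int_0^T\bigl(r|u_t+r^{-1}B^\top P_{T-t}x_t|^2+\tr(\Sigma P_{T-t})\bigr)dt.
\end{multline}
In particular, $\xi^\top P_T(\vartheta)\xi$ is the minimal cost when $D=0$.
\end{lemma}

For the next two lemmas, let the order $(k,\kappa)$ be finite, and put
\begin{equation}\label{eq:normalization}
 N=k+\kappa,\qquad w=N+\tfrac12.
\end{equation}
This loses no generality in Theorem~\ref{thm:main}: an infinite $\kappa$ can be replaced by a large integer, and A3($w$) becomes weaker as $w$ increases.

Choose nonzero step functions $\psi_0,\ldots,\psi_{N+1}$ on $[0,1]$ with
\begin{equation}\label{eq:moments}
 \int_0^1\psi_j(s)\frac{s^i}{i!}\,ds=\ind_{\{i=j\}},\qquad 0\le i\le N.
\end{equation}
Put $j^*=\min\{j,k+\frac12\}$. For a coordinate vector $\be\in\R^m$, a \emph{pulse of type} $(j,\be)$ is the input $\delta^{-3/4-j^*}\psi_j(t/\delta)\be$ on $[0,\delta)$. Without noise it produces the state $\Phi(\delta,0)(\xi+\Delta)$, where
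\begin{equation}\label{eq:displacement}
 \Delta=\delta^{1/4-j^*}\int_0^1\psi_j(s)F(\delta s)\be\,ds,\qquad F(t)=\Phi(0,t)B(\theta_t).
\end{equation}
The displacement $\Delta$ is small, but it is visible along every bracket of weight at most $w$. The proof is in Appendix~\ref{app:pulse}.

\begin{lemma}\label{lem:pulse}
\textnormal{(a)} For every type and every $\delta\le1$, $\|\Delta\|_2\le C\delta^{1/4}$.

\textnormal{(b)} To each word with $|\alpha|\le w$ one can assign an index $j(\alpha)$ with the following property. Given $\rho,C_0>0$, there are $c,\delta_0>0$ such that the pulse of type $(j(\alpha),\be)$ satisfies
\[
 \Prob_\vartheta\bigl(|g\Delta|\ge c\,\delta^{\kappa+1/4}\bigr)\ge c
\]
for all $\delta\le\delta_0$, all $\vartheta\in\Theta$, and all row vectors $g$ with $|g|\le C_0$ and $|gB_\alpha(\vartheta)\be|\ge\rho$.
\end{lemma}

An \emph{experiment} consists of a duration $\tau$, a deterministic step function $\bar u:[0,\tau]\to\R^m$, a constant $K$, and a Borel estimator. To run it at scale $R\ge K$ is to apply $u=R\bar u$ and evaluate the estimator on the path $X=x/R$.

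\begin{lemma}\label{lem:experiment}
Assume A3($w$) with $w$ as in~\eqref{eq:normalization}. For each $\varepsilon>0$ there is an experiment with $\tau\le\varepsilon$ and estimate $\widehat H\in H(\Theta)$ such that, at every scale $R\ge K$,
\begin{equation}\label{eq:small-displacement}
 \|X_\tau-\Phi(\tau,0)X_0\|_2\le\varepsilon.
\end{equation}
Moreover, if $|\xi|\le2R$ and $\|B(\vartheta)\|\ge\varepsilon$, then $\Prob_{\xi,\vartheta}(\|\widehat H-H(\vartheta)\|\ge\varepsilon)\le\varepsilon$.
\end{lemma}

\begin{proof}
We construct an experiment for each small $\delta$. All limits below are taken as $\delta\to0$ and are uniform in $\vartheta$, $R\ge K$, and $|\xi|\le2R$.

\medskip\noindent\textit{Step 1. The input.}
Use the sampling times $t_i=2i\delta$. A \emph{trial} occupies $\kappa+1$ consecutive sampling intervals. Its input is zero except for one pulse during its last $\delta$ time units. Perform $M=\lceil\log^2\delta\rceil$ trials of each type, one after another, and finish with zero input for time $\delta$. Then $\tau=O(\delta\log^2\delta)$, and the input vanishes on each $[t_i,t_i+\delta)$. Take $K=\delta^{-2\kappa-2}$.

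Let $X^0$ be the noise-free response to $\bar u$ from $X_0$, and let $\Delta_1,\Delta_2,\ldots$ be the displacements of the successive pulses. Lemma~\ref{lem:pulse}(a) and the Markov property give $\|\sum_i|\Delta_i|\|_2\le CM\delta^{1/4}\to0$. Also $\|\sup_{t\le\tau}|X_t-X_t^0|\|_2\le C\sqrt\tau/K$. This proves~\eqref{eq:small-displacement} for small $\delta$.

Let $\Omega_\delta$ be the event that $\theta$ has no jump in $[0,\tau]$ and
\[
 \sup_{t\le\tau}|\theta_t-\vartheta|\le\delta^{2/5},\qquad
 \sum_i|\Delta_i|\le1,\qquad
 \sup_{t\le\tau}|X_t-X_t^0|\le\delta^{2\kappa+2}.
\]
Then $\Prob(\Omega_\delta)\to1$. On $\Omega_\delta$ we have $|X^0_t|\le C$ outside the pulses.

\medskip\noindent\textit{Step 2. The estimator.}
By A3($w$) and compactness, there is $\rho>0$ with the following property. If $\|B(\vartheta)\|\ge\varepsilon$ and $\|H(\vartheta')-H(\vartheta)\|\ge\varepsilon$, then either $\|B(\vartheta')-B(\vartheta)\|\ge3\rho$ or
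\begin{equation}\label{eq:separation}
 |\mathbf f^\top(A(\vartheta')-A(\vartheta))B_\alpha(\vartheta)\be|\ge3\rho
\end{equation}
for some coordinate vectors $\mathbf f,\be$ and some $|\alpha|\le w$.

Define
\[
 \bar A_\vartheta(t)=\sum_{j=0}^\kappa\cL_0^jA(\vartheta)\frac{t^j}{j!},\qquad
 Y_i=\delta^{-\kappa-1}\bigl(X_{t_i+\delta^{\kappa+1}}-X_{t_i}\bigr).
\]
Let $\widehat B\be$ be $\delta^{-1/4}$ times the increment of $X$ over the first pulse of type $(0,\be)$. On $\Omega_\delta$, Taylor's formula gives $\|A(\theta_t)-\bar A_\vartheta(t)\|\le C\tau^\kappa\delta^{2/5}$. Together with $\int\psi_0=1$, this yields
\begin{equation}\label{eq:true-fit}
 \max_i|Y_i-\bar A_\vartheta(t_i)X_{t_i}|=o(\delta^{\kappa+1/3}),\qquad
 \widehat B=B(\vartheta)+o(1)\qquad\text{on }\Omega_\delta.
\end{equation}
Fix an ordered $\delta^{\kappa+1}$-net of $\Theta$ with $O(\delta^{-q(\kappa+1)})$ points. Say that a point $\vartheta'$ of the net \emph{passes} if
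\begin{equation}\label{eq:test}
 \max_i|Y_i-\bar A_{\vartheta'}(t_i)X_{t_i}|\le\delta^{\kappa+1/3},\qquad\|\widehat B-B(\vartheta')\|\le\rho.
\end{equation}
Let $\widehat H$ be the value of $H$ at the first point that passes, or at a fixed point if none does. By~\eqref{eq:true-fit}, the point nearest to $\vartheta$ passes on $\Omega_\delta$.

\medskip\noindent\textit{Step 3. Rejection of wrong candidates.}
Suppose $\|B(\vartheta)\|\ge\varepsilon$, and fix a net point $\vartheta'$ with $\|H(\vartheta')-H(\vartheta)\|\ge\varepsilon$. If $\|B(\vartheta')-B(\vartheta)\|\ge3\rho$, it cannot pass on $\Omega_\delta$. Otherwise~\eqref{eq:separation} holds, and we put $G(t)=\mathbf f^\top(\bar A_{\vartheta'}(t)-\bar A_\vartheta(t))$.

Assume that $\Omega_\delta$ occurs and $\vartheta'$ passes. Then $|G(t_i)X^0_{t_i}|\le C\delta^{\kappa+1/3}$ for all $i$. Consider a trial of type $(j(\alpha),\be)$ that starts at time $t'$ and has its pulse, with displacement $\Delta$, on $[s,s+\delta)$. At the first $\kappa+1$ sampling times of this trial, $X^0_t=\Phi(t,t')X^0_{t'}$. At the last one, $t=s+\delta$, there is the additional term $\Phi(s+\delta,s)\Delta$.

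Since there is no jump, $G(t)\Phi(t,t')X^0_{t'}$ has a bounded derivative of order $\kappa+1$. Its finite difference of that order over the trial is therefore $O(\delta^{\kappa+1})$. Taking the same difference of $G(t)X^0_t$ gives
\[
 |G(s+\delta)\Phi(s+\delta,s)\Delta|\le C\delta^{\kappa+1/3}.
\]
The Taylor polynomial of degree $\kappa$ of $\Phi(s+\delta,s)$ in $\delta$ is a function $T_\delta(\theta_s)=I_n+O(\delta)$, and the remainder is $O(\delta^{\kappa+1})$. Hence, with the $\cG_s$-measurable vector $g=G(s+\delta)T_\delta(\theta_s)$,
\begin{equation}\label{eq:failure}
 |\theta_s-\vartheta|\le\delta^{2/5}\qquad\text{and}\qquad|g\Delta|\le C\delta^{\kappa+1/3}.
\end{equation}

For small $\delta$, the first inequality and~\eqref{eq:separation} imply $|gB_\alpha(\theta_s)\be|\ge\rho$. Since $\delta^{\kappa+1/3}=o(\delta^{\kappa+1/4})$, Lemma~\ref{lem:pulse}(b) shows that the event~\eqref{eq:failure} has conditional probability at most $1-c$ given $\cG_s$. It occurs in all $M$ trials of this type with probability at most $(1-c)^M$. Summing over the net, we obtain
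\[
 \Prob(\|\widehat H-H(\vartheta)\|\ge\varepsilon)\le\Prob(\Omega_\delta^c)+C\delta^{-q(\kappa+1)}(1-c)^M\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{(i)$\Rightarrow$(ii).} The first feedback class is contained in the second.

\medskip\noindent\textbf{(ii)$\Rightarrow$(iii).}
Let $P^r_t$ solve~\eqref{eq:finite-riccati} with $S=I_n$ and $Q=0$. By~\eqref{eq:stabilizable}, there are $T,R>0$ such that $\E|x_T|^2\le R^2/4$ whenever $|\xi|=R$. For such $\xi$, identity~\eqref{eq:squares} gives
\[
 \xi^\top P_T^r(\vartheta)\xi\le\frac{R^2}4+r\,\E_{\xi,\vartheta}\int_0^T|u_t|^2dt.
\]
The left side is continuous on the compact set $\{|\xi|=R\}\times\Theta$ and decreases as $r\downarrow0$. The open sets on which it is less than $R^2/2$ thus form an increasing cover. For some $r>0$, therefore,
\begin{equation}\label{eq:contraction}
 P_T^r\preceq\tfrac12I_n\qquad\text{on }\Theta.
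\end{equation}

Now consider the system with $D=0$. Repeating the bounded gain $-r^{-1}B^\top P^r_{T-t}$ with period $T$ at least halves $\E|x|^2$ in each period. This feedback gives $\E\int_0^\infty(|x_t|^2+|u_t|^2)dt\le C_*|\xi|^2$ for a constant $C_*$.

Let $P_t$ solve~\eqref{eq:finite-riccati} with $S=0$, $Q=I_n$, and $r=1$. As a minimal cost, $P_t$ is nondecreasing in $t$, positive definite for $t>0$, and at most $C_*I_n$. Along the optimal trajectory for horizon $t$, there is a deterministic time $s\le t$ with $\E|x_s|^2\le C_*|\xi|^2/t$. Switching to the periodic feedback at time $s$ shows that
\[
 P_t\preceq P_{t'}\preceq P_t+(C_*^2/t)I_n,\qquad t'\ge t.
\]
So $P_t$ converges uniformly to a continuous $P\succ0$. Passing to the limit in the variation-of-constants form of~\eqref{eq:finite-riccati} gives
\[
 P=e^{t\cL}P+\int_0^te^{s\cL}(A^\top P+PA-PBB^\top P+I_n)\,ds.
\]
Dividing by $t$ and letting $t\downarrow0$ shows that $P$ is in the domain of $\cL$ and solves~\eqref{eq:riccati}.

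\medskip\noindent\textbf{(iii)$\Rightarrow$(i).}

\smallskip\noindent\textit{Step 1. Estimation of the parameter.}
We claim that for each $\varepsilon\in(0,1)$ there is an experiment with $\tau\le\varepsilon$ and estimate $\widehat\theta\in\R^q$ such that, for $R\ge K$ and $|\xi|\le R$,
\begin{equation}\label{eq:probe}
 \|x_\tau-\xi\|_2\le\varepsilon R,\qquad\text{and}\qquad
 \Prob(|\widehat\theta-\vartheta|>\varepsilon)\le\varepsilon\quad\text{if }\|B(\vartheta)\|\ge\varepsilon.
\end{equation}
Apply A4 with a tolerance $\varepsilon_1$. Apply Lemma~\ref{lem:experiment} with a tolerance $\varepsilon_2<\varepsilon/2$ smaller than the gaps between the $s_j$. Run that experiment at scale $R$ from each $s_j$, with zero input in between, and let $\widehat\theta$ be the value of $\mathcal R$ at the $J$ estimates.

At the times $t=s_1,\ldots,s_J,\tau$ we have
\[
 |\Phi(t,0)\xi-\xi|\le C(\varepsilon_1+\varepsilon_2)R,\qquad
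 \|x_t-\Phi(t,0)\xi\|_2\le C(J\varepsilon_2+K^{-1})R.
\]
Suppose $\|B(\vartheta)\|\ge\varepsilon$. Outside an event of probability $C\varepsilon_1/\varepsilon^2+CJ(J\varepsilon_2+K^{-1})^2$, all $j$ then satisfy $\|B(\theta_{s_j})\|\ge\varepsilon/2$ and $|x_{s_j}|\le2R$. Outside a further event of probability $J\varepsilon_2$, each estimate is within $\varepsilon_2$ of $H(\theta_{s_j})$. The map $\mathcal R$ is uniformly continuous on $H(\Theta)^J$. Choosing first $\varepsilon_1$ small, and then $\varepsilon_2$ and $K^{-1}$ small, proves~\eqref{eq:probe}.

\medskip\noindent\textit{Step 2. Adaptive feedback.}
Extend $L=B^\top P$ from $\Theta$ to a continuous, compactly supported function on $\R^q$. For a period $h\in(0,1)$, take the experiment of Step~1 with $\varepsilon=h^2$, and enlarge $K$ so that $K\ge1/h$. On $[0,h)$ use
\begin{equation}\label{eq:control}
 u_t=\begin{cases}R\bar u(t),&0\le t<\tau,\\-L(\widehat\theta)x_t,&\tau\le t<h,\end{cases}
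 \qquad R=|x_0|+K.
\end{equation}
Repeat this rule on each $[jh,(j+1)h)$, with $x_{jh}$ in place of $x_0$. On each piece the closed loop is a linear equation with bounded coefficients and square-integrable forcing. The rule is therefore an admissible adaptive feedback, and
\begin{equation}\label{eq:within-period}
 \E(|x_t|^2+|u_t|^2)\le C_h(1+|\xi|^2),\qquad0\le t<h.
\end{equation}

\medskip\noindent\textit{Step 3. Decrease over one period.}
Let $v(t)=\E[x_t^\top P(\theta_t)x_t]$. In this step, constants $C$ do not depend on $h$, and limits as $h\to0$ are uniform in the initial pair. From~\eqref{eq:probe} and $\|\E P(\theta_\tau)-P(\vartheta)\|\le C\tau$, we obtain
\begin{equation}\label{eq:probe-cost}
 v(\tau)\le v(0)+Ch^2R^2.
\end{equation}
Since $L$ is bounded and $hR\ge1$, we also have $\|x_t-\xi\|_2\le ChR$ for $\tau\le t\le h$.

The mismatch $e_t=\|B(\theta_t)(L(\theta_t)-L(\widehat\theta))\|$ is bounded, and $\sup_{\tau\le t\le h}\E e_t\to0$. Indeed, $\|\theta_t-\vartheta\|_2\le C\sqrt h$, and either $\|B(\vartheta)\|<h^2$ or the second bound in~\eqref{eq:probe} applies. For almost every $t\in(\tau,h)$, equations~\eqref{eq:ito} and~\eqref{eq:riccati} give
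\begin{align*}
 v'(t)&\le-\E|x_t|^2+C\,\E[e_t|x_t|^2]+C\\
 &\le-\tfrac12|\xi|^2+C|\xi|^2\E e_t+C\,\E|x_t-\xi|^2+C
 =-\tfrac12|\xi|^2+o(1)R^2.
\end{align*}
Combining this with~\eqref{eq:probe-cost} and $\tau\le h^2$ gives $v(h)\le v(0)-\frac h2|\xi|^2+o(h)R^2$. Since $R^2\le2|\xi|^2+2K^2$, we can fix $h$ so that
\[
 v(h)\le v(0)-\tfrac h4|\xi|^2+C_h\le(1-ch)v(0)+C_h.
\]
By the Markov property the same inequality holds over every period. As $cI_n\preceq P\preceq CI_n$, iteration and~\eqref{eq:within-period} give~\eqref{eq:stabilizable} for both the state and the input.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
The example works in cycles. In each cycle the controller must position a coordinate $a$ according to a hidden sign, or else a coordinate $p$ is strongly amplified. The sign appears in the drift of a coordinate $y$, where it is masked by a Brownian parameter multiplying $p$. Probing could separate the two, but it disturbs a coordinate $z$, which is amplified as well.

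\begin{proof}
\textit{Step 1. Construction.}
Let $\phi\in\R/7\mathbb Z$ be a clock with $\dot\phi=1$, embedded in $\R^2$ as a circle. Fix smooth functions $\omega_j\ge0$ of $\phi$, supported in $(j,j+1)$ and of integral one. Fix a smooth function $\chi$ of $\phi$ with values in $[0,1]$, supported in $(0,4)$ and equal to one on $[1,3]$.

A \emph{cascade of length} $\ell$ is a process $(f_0,\ldots,f_\ell)$ in $[-1,1]^{\ell+1}$ with $\dot f_j=f_{j+1}-f_j$ for $j<\ell$. Thus $f_j=(1+\partial)^jf_0$. The parameter $\theta$ consists of the clock and four independent cascades:
\begin{itemize}
 \item $\beta_1$ and $\beta_2$ have length $k$, and $\beta_{i,k}\in\{\pm1\}$ changes sign at rate $1/2$;
 \item $\zeta$ has length $\kappa+1$, and $\zeta_{\kappa+1}\in\{\pm1\}$ changes sign at rate $\omega_1(\phi)$;
 \item $\mu$ has length $\kappa$, and $d\mu_\kappa=-\mu_\kappa dt+\varsigma(\mu_\kappa)\,dV$.
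\end{itemize}
Here $\varsigma$ is smooth, positive on $(-1,1)$, zero elsewhere, and equal to one on $[-\frac12,\frac12]$. The set $\Theta$ is the product of these ranges.

The state coordinates are $p,a,z,y$, and $v_{i,j}$ for $i=1,2$ and $0\le j\le w$. The inputs are $u^a\in\R$, $u^y\in\R^6$, and two scalars denoted by $v_{1,w+1}$ and $v_{2,w+1}$. Define
\[
 m_{i,j}=(1-\partial)^j(\chi v_{i,\kappa+1}),\qquad0\le j\le k+1,
\]
where $\partial$ is expanded formally by the rules $\partial\phi=1$ and $\partial v_{i,l}=v_{i,l+1}$. Each $m_{i,j}$ is a linear form whose coefficients are smooth functions of $\phi$ supported in $(0,4)$. Since $w=k+\kappa+1$, only $m_{i,k+1}$ contains an input. Put
\[
 b=\bigl(\cos\tfrac{2\pi\phi}7,\ \sin\tfrac{2\pi\phi}7,\ \beta_{1,0},\ \beta_{2,0},\ (1-\chi)\mu_0,\ (1-\chi)\zeta_0\bigr)^\top.
\]
Let $\Gamma\ge2$ and $\Omega=\omega_5\log\Gamma$. Take $D=I_n$ and the following drift:
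\begin{equation}\label{eq:example}
\begin{aligned}
 \dot p&=-2\Omega p+\tfrac\pi2\omega_6a,\\
 \dot a&=\omega_2u^a+\omega_4(\zeta_0p+\beta_{1,0}z)+\Omega a-\tfrac\pi2\omega_6p,\\
 \dot z&=\beta_{1,0}m_{1,k+1}+\beta_{2,0}m_{2,k+1}-2\Omega z,\\
 \dot y&=\chi\bigl(\mu_0(p+v_{2,0})+\zeta_0v_{1,0}\bigr)+b^\top u^y-2\Omega y,\\
 \dot v_{i,j}&=v_{i,j+1}-2\Omega v_{i,j}\quad(j\ne\kappa),\qquad
 \dot v_{i,\kappa}=\chi v_{i,\kappa+1}-2\Omega v_{i,\kappa}.
\end{aligned}
\end{equation}
During the phase $(5,6)$, the $\Omega$ terms multiply $a$ by $\Gamma$ and every other coordinate by $\Gamma^{-2}$. During $(6,7)$, the pair $(p,a)$ is rotated to $(a,-p)$. Below, constants depend on $\Gamma$ only when it appears as a subscript.

\medskip\noindent\textit{Step 2. The assumptions.}
A1 and A2 hold after a cutoff away from $\Theta$. The matrices depend only on $\phi,\beta_{i,0},\mu_0,\zeta_0$. Hence $H_j$ involves no jumping coordinate for $j<k$, and does not involve $\mu_\kappa$ for $j<\kappa$. The order is thus $(k,\kappa)$.

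Conversely, $H$ determines $\phi,\beta_{i,0},\mu_0,\zeta_0$ continuously; for example, both $\chi\mu_0$ and $(1-\chi)\mu_0$ are entries of $H$. The other coordinates of $\theta$ have the form $(1+\partial)^jf_0$. Forward differences approximate them in probability, uniformly in $\vartheta$. This proves A4.

For A3($w$), suppose $B(\vartheta')=B(\vartheta)$. Then $\phi$ and $\beta_{i,0}$ agree at the two points. If $\chi(\phi)<1$, so do $\mu_0$ and $\zeta_0$, and we are done. If $\chi(\phi)=1$, then $A(\vartheta')-A(\vartheta)$ vanishes outside the row of $y$, where it is the form
\[
 (\mu_0'-\mu_0)(p+v_{2,0})+(\zeta_0'-\zeta_0)v_{1,0}.
\]
Follow the input $v_{i,w+1}$ down its chain in~\eqref{eq:brackets}. The corresponding column of $B_{0^w}(\vartheta)$ has $v_{i,0}$-coordinate $(-1)^w$, and its $p$- and $v_{3-i,0}$-coordinates are zero. So~\eqref{eq:depth} forces $\zeta_0'=\zeta_0$ and $\mu_0'=\mu_0$.

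\medskip\noindent\textit{Step 3. Non-adaptive stabilization.}
Measure time from the start of a cycle, where $\phi=0$, and write it as an argument. Put
\[
 \bar\zeta=\int_4^5\omega_4\zeta_0\,dt,\qquad\bar\beta=\int_4^5\omega_4\beta_{1,0}\,dt.
\]
The cascade $\zeta$ has no jumps in $[2,5]$, so $\bar\zeta$ is a function of $\theta(2)$. In each complete cycle, use $u^a=-a(2)-\bar\zeta p(2)$ on $[2,3]$. Let all inputs be zero otherwise.

Without noise, $a(3)=-\bar\zeta p(0)$ and $a(5)=\bar\beta z(4)$. Let $\tilde x$ denote the coordinates other than $p$. For every parameter path,
\[
 |p(7)|\le C\Gamma|\tilde x(0)|,\qquad|\tilde x(7)|\le C\Gamma^{-2}|x(0)|.
\]
Two cycles therefore give $|x(14)|\le C\Gamma^{-1}|x(0)|$. The closed loop is linear, so with noise $\|x(14)\|_2\le C\Gamma^{-1}\|x(0)\|_2+C_\Gamma$. This proves (a) for large $\Gamma$.

\medskip\noindent\textit{Step 4. The cost of probing.}
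Fix an admissible adaptive feedback and a cycle. Up to and including~\eqref{eq:growth}, probabilities and expectations are conditional on the $\sigma$-field $\cG_0$ at the start of that cycle. Define
\[
 \mathcal E=\sum_{i=1}^2\E\int_0^4m_{i,0}^2\,dt,\qquad
 \nu=\sum_{i=1}^2\sum_{j=0}^\kappa v_{i,j}^2,\qquad
 Z=a(3)+\bar\zeta p(0).
\]
Admissibility makes $\mathcal E$ finite. We have $d\beta_{i,k}=-\beta_{i,k}dt+dM_i$, where $M_1,M_2$ are orthogonal jump martingales with $\langle M_i\rangle_t=2t$. For $j\le k$, the drift of $m_{i,j}$ is $m_{i,j}-m_{i,j+1}$. The product rule gives a telescoping sum,
\[
 d\sum_{j=0}^k\beta_{i,j}m_{i,k-j}=-\beta_{i,0}m_{i,k+1}\,dt+m_{i,0}\,dM_i+dN_i,
\]
where $N_i$ is an integral of a bounded process against $W$. The sum on the left vanishes at times $0$ and $4$. Thus $z(4)-z(0)$ equals $\sum_i\int_0^4m_{i,0}\,dM_i$ plus an integral against $W$. By orthogonality,
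\begin{equation}\label{eq:probing-cost}
 \E z(4)^2\ge2\mathcal E.
\end{equation}

\medskip\noindent\textit{Step 5. The cost of not probing.}
We claim that there is $c_1>0$, independent of the feedback and of the past, such that
\begin{equation}\label{eq:uncertainty}
 \E Z^2+\mathcal E+\nu(0)\ge c_1p(0)^2.
\end{equation}
The proof is a two-point testing argument in the manner of Le~Cam. Write $p_0=p(0)$, and suppose that the left side is less than $\eta^3p_0^2$. We derive a contradiction for small $\eta$; the constants below do not depend on $\eta$.

\smallskip\textit{The two hypotheses.}
With probability $e^{-1}$, $\zeta$ has no jump in the cycle. Denote the resulting path and conditional law by $\zeta^\infty$ and $\Prob_\infty$. With probability $e^{-1}$ it has exactly one jump, at a time $s\in(1,2)$ with density $\omega_1$. Denote the path and conditional law by $\zeta^s$ and $\Prob_s$; statements about $\Prob_s$ hold for almost every $s$.

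The difference $\varpi=\zeta_0^\infty-\zeta_0^s$ vanishes on $[0,s]$ and equals $\pm2\int_0^{t-s}e^{-r}r^\kappa\,dr/\kappa!$ for $t\ge s$. It has $\kappa+1$ uniformly bounded weak derivatives, and $|\bar\zeta^\infty-\bar\zeta^s|\ge c_2>0$.

Consider the event, determined by the path $x_{[0,3]}$,
\[
 F_0=\{|a(3)+\bar\zeta^\infty p_0|\le\eta|p_0|\}.
\]
Let $T_*$ be the first time at which $\sum_i\int_0^tm_{i,0}^2$ reaches $\eta^2p_0^2$, and put
\[
 F_1=F_0\cap\{T_*>3\}\cap\Bigl\{\max_{1\le t\le3}|\mu_\kappa(t)|<\tfrac14\Bigr\}.
\]
The last event has probability at least $2c_3>0$, uniformly in $\mu_\kappa(0)\in[-1,1]$. Indeed, its probability is positive by the support theorem~\cite{StroockVaradhan1972} and lower semicontinuous in the starting point. Markov's inequality now gives $\Prob_\infty(F_1)\ge2c_3-2e\eta\ge c_3$.

\smallskip\textit{Hiding the jump in the mask.}
Define causal functionals $\bar v_i$ of $x$ by
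\[
 \partial^{\kappa+1}\bar v_i=m_{i,0}\ind_{\{t<T_*\}},\qquad\partial^j\bar v_i(0)=v_{i,j}(0)\quad(j\le\kappa).
\]
For every path $x$, their norms in the Sobolev space $W^{\kappa+1,2}(0,3)$ are at most $C\eta|p_0|$. This space is a Banach algebra. For small $\eta$, the functions
\[
 g=\frac{\bar v_1}{p_0+\bar v_2},\qquad\varphi=\varpi g
\]
therefore have norm at most $C\eta$ in it. In particular, $|g|\le1$ and $|(1+\partial)^\kappa\varphi|\le\frac14$, and the causal functional $\upsilon=(1+\partial)^{\kappa+1}\varphi$ satisfies $\int_0^3\upsilon^2dt\le1$.

Let $\mu'$ be the cascade driven by $V+\int_0^\cdot\upsilon\,dt$ in place of $V$. The shift vanishes on $[0,1]$, and $\varsigma=1$ on $[-\frac12,\frac12]$. Pathwise uniqueness thus gives $\mu_j'=\mu_j+(1+\partial)^j\varphi$ on $F_1$.

Keep the path $x$, and hence the input, fixed, and replace $(\zeta^\infty,\mu)$ by $(\zeta^s,\mu')$ in~\eqref{eq:example}. Nothing changes on $[0,1]$. On $[1,3]$ we have $\chi=1$, so only the drift of $y$ changes. On $F_1$ the change is
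\[
 \varphi(p+v_{2,0})-\varpi v_{1,0}=\varpi\bigl(g(p+v_{2,0})-v_{1,0}\bigr).
\]
Under $\Prob_\infty$ and up to time $T_*$, we have $v_{1,0}=\bar v_1+n_1$ and $p+v_{2,0}=p_0+\bar v_2+n_2$. Here $n_1,n_2$ are fixed causal linear functionals of $W$ with bounded variance. The terms of size $p_0$ cancel, and on $F_1$ the change of drift equals
\[
 \varrho=\varpi(gn_2-n_1),\qquad\text{where}\quad\E_\infty\int_0^3\varrho^2dt\le C.
\]

\smallskip\textit{Change of measure.}
We use the following fact~\cite[Section~7.2]{LiptserShiryayev1977}. If $dx=f_t(x)dt+dW$ with $f$ causal and $\int_0^3|f_t(x)|^2dt<\infty$ almost surely, then the law of $x$ is absolutely continuous with respect to Wiener measure. On the set where this integral is finite, the density is $\exp(\int f^\top dx-\frac12\int|f|^2dt)$.

Apply this conditionally on $(V,\theta)$. Let $\mathbb Q$ be the law under which $x-x(0)$ is a Brownian motion independent of $(V,\beta_1,\beta_2)$, the latter having their original law. Let $\mathcal D(\zeta,\mu)$ be the above density for the closed-loop drift~\eqref{eq:example}, set to zero on paths whose input has infinite energy. Then the law of $(x,V,\beta_1,\beta_2)$ under $\Prob_s$ has $\mathbb Q$-density $\mathcal D(\zeta^s,\mu)$, and likewise for $\Prob_\infty$.

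Under $\mathbb Q$, the shift $\upsilon$ is deterministic given $x$. The Cameron--Martin formula gives
\[
 \Prob_s(F_0)=\E_{\mathbb Q}\bigl[\ind_{F_0}\mathcal D(\zeta^s,\mu)\bigr]
 =\E_{\mathbb Q}\Bigl[\ind_{F_0}\mathcal D(\zeta^s,\mu')\,e^{-\int\upsilon\,dV-\frac12\int\upsilon^2dt}\Bigr].
\]
Restrict the last expectation to $F_1$, and divide and multiply by $\mathcal D(\zeta^\infty,\mu)$. With $W^y$ the noise in the equation of $y$, we get
\[
 \Prob_s(F_0)\ge\E_\infty[\ind_{F_1}e^\Xi],\qquad
 \Xi=\int_0^3\varrho\,dW^y-\int_0^3\upsilon\,dV-\frac12\int_0^3(\varrho^2+\upsilon^2)\,dt.
\]
Both integrands are adapted, so $\E_\infty|\Xi|\le C$. Jensen's inequality on $F_1$ gives $\Prob_s(F_0)\ge c_3e^{-C/c_3}=:c_4$.

Under $\Prob_s$ we have $|Z|\ge(c_2-\eta)|p_0|$ on $F_0$. Hence $\E Z^2\ge e^{-1}c_4(c_2-\eta)^2p_0^2$. For a sufficiently small fixed $\eta$, this contradicts $\E Z^2<\eta^3p_0^2$. Thus~\eqref{eq:uncertainty} holds with $c_1=\eta^3$.

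\medskip\noindent\textit{Step 6. Exponential growth.}
By~\eqref{eq:example}, $\|a(5)-Z-\bar\beta z(4)\|_2\le C$. Both $Z$ and $z(4)$ are $\cG_4$-measurable, and $|\bar\beta|\le1$. The variable $\bar\beta-\E[\bar\beta\mid\cG_4]$ is the integral of a nonzero deterministic function against $M_1$. Its conditional variance is therefore a positive constant, and
\[
 \E(Z+\bar\beta z(4))^2\ge c\,\bigl(\E Z^2+\E z(4)^2\bigr).
\]
Moreover, $p(7)$ equals $\Gamma a(5)$ plus independent centered noise. With~\eqref{eq:probing-cost} and~\eqref{eq:uncertainty}, this gives
\begin{equation}\label{eq:carrier}
 \E p(7)^2\ge c_5\Gamma^2\bigl(c_1p(0)^2+\mathcal E-\nu(0)\bigr)-C_\Gamma.
\end{equation}
The coordinates in $\nu$ are driven only by $m_{i,0}$ and noise, and are scaled by $\Gamma^{-2}$. Hence
\begin{equation}\label{eq:lower-chain}
 \E\nu(7)\le C\Gamma^{-4}(\nu(0)+\mathcal E)+C_\Gamma.
\end{equation}
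Put $U=c_1p^2-2\nu$ and $\lambda=c_1c_5\Gamma^2$. Take $\Gamma$ so large that $\lambda\ge\max\{2,\,2C\Gamma^{-4},\,e^{7\gamma_0}\}$, with $C$ as in~\eqref{eq:lower-chain}. Then~\eqref{eq:carrier} and~\eqref{eq:lower-chain} give $\E U(7)\ge\lambda U(0)-K_\Gamma$ for some $K_\Gamma>0$. Since $\lambda\ge2$,
\begin{equation}\label{eq:growth}
 \E[U(7)-K_\Gamma]\ge\lambda\,(U(0)-K_\Gamma).
\end{equation}

Now start from any initial pair. During the phase $(6,7)$, the coordinates $p$, $a$, and $v_{i,j}$ with $j\le\kappa$ obey an uncontrolled linear equation with deterministic coefficients and nondegenerate noise. So $U>K_\Gamma$ with positive probability at the end of the first complete cycle. Iterate~\eqref{eq:growth} on this event and use $c_1p^2\ge U$. It follows that $\E p^2\ge c'\lambda^j$ after $j$ further cycles, where $c'>0$ may depend on the feedback and the initial pair.

Within a cycle, $p$ is a martingale on $[0,5]$, and $(p,a)$ obeys an uncontrolled linear equation with deterministic coefficients on $[5,7]$. Thus $\E|x(t)|^2\ge c_\Gamma\E p(0)^2$ for $0\le t\le7$. This proves (b).
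\end{proof}

\begin{remark}\label{rem:approximation}
Replace $\mu_\kappa$ in this example by any finite-state Markov chain with values in $[-1,1]$. Steps~2 and~3 still apply, but the order becomes $(k,\infty)$. By Theorem~\ref{thm:main}, the modified system is adaptively stabilizable. Finite-state models of a drifting parameter can therefore give the wrong answer about adaptive stabilizability, however fine they are.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under A1--A4, hiding the parameter costs no stabilizing capability when $w<k+\kappa+1$, and a single Riccati equation then decides both problems. At $w=k+\kappa+1$, the disturbance caused by probing can offset the information it yields, and the two problems can be arbitrarily far apart. The equivalence known for finite chains thus depends on the regularity of the parameter as well as on continuous observation.

The threshold is sharp for the class as a whole. We do not claim that every system beyond it has a gap. Our examples are also not controllable at every frozen parameter value, and we do not know whether the threshold improves under that additional hypothesis.

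\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{Appendix~\csname the#1\endcsname\quad}
\makeatother

\section{Proof of Remark~\ref{rem:bounded}}\label{app:bounded}
\begin{proof}
Only (ii)$\Rightarrow$(iii) needs attention, and it suffices to prove~\eqref{eq:contraction}. Suppose that an admissible feedback gives $\sup_t\E|x_t|^2\le M_*$ from one initial pair. By the Markov property, the lower bound in~\eqref{eq:mixing} holds at all times $t\ge t_0$. Since $\Sigma\succ0$, identity~\eqref{eq:squares} gives
\[
 M_*+r\,\E\int_0^T|u_t|^2dt\ge c\int_0^{T-t_0}\pi(\tr P^r_t)\,dt.
\]
Let $r\downarrow0$ and then $T\to\infty$. It follows that $\inf_{r,t}\pi(\tr P_t^r)=0$. On the other hand, use zero input on $[0,t_0]$ in the noise-free problem, followed by the optimal input. The upper bound in~\eqref{eq:mixing} gives $P^r_{t_0+t}\preceq C\pi(\tr P^r_t)I_n$ on $\Theta$. Suitable $r$ and $t$ now yield~\eqref{eq:contraction}.
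\end{proof}

\section{Proof of Lemma~\ref{lem:riccati}}\label{app:riccati}
\begin{proof}
Gronwall's and Doob's inequalities give $\E\sup_{t\le T}|x_t|^2<\infty$. Let $t\mapsto\Pi_t$ be continuously differentiable with entries in $C(\Theta)$, and let $t\mapsto\cL\Pi_t$ be defined and continuous. By Dynkin's formula,
\[
 \Pi_t(\theta_t)-\int_0^t(\partial\Pi_s+\cL\Pi_s)(\theta_s)\,ds
\]
is a $\cG_t$-martingale. By A1 its covariation with $W$ is zero. Apply the product rule to $x_t^\top\Pi_t(\theta_t)x_t$, localize, and take expectations. The moment bound and the finite energy of $u$ allow the localization to be removed by dominated convergence. This gives~\eqref{eq:ito} for $\Pi_t$, with the additional term $\E[x_t^\top\partial\Pi_tx_t]$.

The nonlinear part of~\eqref{eq:finite-riccati} is a polynomial map on the Banach space of continuous symmetric matrix functions, and the constant $S$ is in the domain of $\cL$. Hence there is a classical solution, which continues as long as it stays bounded~\cite[Theorems~6.1.4 and~6.1.5]{Pazy1983}. On its interval of existence, take $\Pi_t=P_{T-t}$ and complete the square to obtain~\eqref{eq:squares}. For $D=0$ this identifies $P_T$ with a minimal cost. Comparison with $u=0$ gives $0\preceq P_T\preceq Ce^{CT}I_n$, so the solution is global.
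\end{proof}

\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
\begin{proof}
(a) By the product rule, the function $F$ in~\eqref{eq:displacement} has $k$ bounded weak derivatives. Moreover, $F^{(k)}(t)$ is $\Phi(0,t)$ times a fixed polynomial in $H_0(\theta_t),\ldots,H_k(\theta_t)$. Hence $\|F^{(k)}(t)-F^{(k)}(0)\|_2\le C\sqrt t$.

If $j\le k$, then $\psi_j$ annihilates polynomials of degree less than $j$, and the integral in~\eqref{eq:displacement} is $O(\delta^j)$. If $j>k$, it annihilates the Taylor polynomial of $F$ of degree $k$, and the integral is $O(\delta^{k+1/2})$ in $L^2$. Both cases give (a).

\medskip\noindent
(b) Put $V^0_s=s$. For a word $\beta=(\beta_1,\ldots,\beta_i)$, define the iterated It\^o integral
\[
 I_\beta(s)=\int_{0<s_1<\dots<s_i<s}dV^{\beta_1}_{s_1}\cdots dV^{\beta_i}_{s_i},\qquad I_\emptyset=1.
\]
Set $j(\alpha)=i$ if $\alpha=0^i$, and $j(\alpha)=N+1$ otherwise. Write $j=j(\alpha)$ and $J_\beta=\int_0^1\psi_j(s)I_\beta(s)\,ds$. We first show that, for all real numbers $b_\beta$,
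\begin{equation}\label{eq:isolation}
 \Bigl\|\sum_{|\beta|\le w}b_\beta J_\beta\Bigr\|_2\ge c\,|b_\alpha|.
\end{equation}
If $\alpha=0^j$, then by~\eqref{eq:moments} the expectation of the sum is $b_\alpha$, and~\eqref{eq:isolation} follows.

Otherwise $\psi=\psi_{N+1}$ annihilates all polynomials of degree at most $N$. Then $J_{0^i}=0$ for $i\le N$, and it suffices to show that the remaining $J_\beta$ are linearly independent. Write
\[
 \beta=(0^{n_0},l_1,0^{n_1},\ldots,l_\ell,0^{n_\ell}),\qquad l_1,\ldots,l_\ell\ne0,\quad\ell\ge1,\quad n_0+\dots+n_\ell\le N.
\]
By the stochastic Fubini theorem, $J_\beta$ is the integral against $dV^{l_1}_{s_1}\cdots dV^{l_\ell}_{s_\ell}$, over $0=s_0<s_1<\dots<s_\ell<1$, of the kernel
\[
 \Psi_{n_\ell}(s_\ell)\prod_{i=0}^{\ell-1}\frac{(s_{i+1}-s_i)^{n_i}}{n_i!},\qquad
 \Psi_i(t)=\int_t^1\psi(s)\frac{(s-t)^i}{i!}\,ds.
\]
Different sequences $(l_1,\ldots,l_\ell)$ give orthogonal variables. For a fixed sequence, a linear relation among the $J_\beta$ becomes an identity $\sum_iQ_i(s_1,\ldots,s_\ell)\Psi_i(s_\ell)=0$, with polynomials $Q_i$ of degree at most $N$.

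The nonzero step function $\psi$ changes sign at least $N+1$ times, so it has at least $N+1$ jumps in $(0,1)$. Fix $s_1,\ldots,s_{\ell-1}$ to the left of all these jumps. Suppose that some $Q_i$ is nonzero as a polynomial in $s_\ell$, and take the least such $i$. The function $\Psi_i$ is $C^i$ with $\Psi_i^{(i+1)}=\pm\psi$, while the later terms are $C^{i+1}$. Hence $Q_i$ vanishes at every jump of $\psi$, which is impossible for a polynomial of degree at most $N$. All $Q_i$ therefore vanish on an open set, and so identically. Distinct monomials in the increments $s_{i+1}-s_i$ are independent, so the relation is trivial. This proves~\eqref{eq:isolation}.

Outside an event of probability $O(\delta)$, the parameter agrees on $[0,\delta]$ with the solution of~\eqref{eq:parameter} without jumps. It suffices to treat that solution. By It\^o's formula and~\eqref{eq:brackets},
\[
 d\bigl(\Phi(0,t)B_\beta(\theta_t)\bigr)=\sum_{l=0}^d\Phi(0,t)B_{(l,\beta)}(\theta_t)\,dV^l_t.
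\]
Iteration gives the It\^o--Taylor expansion~\cite[Chapter~5]{KloedenPlaten1992}
\[
 F(t)=\sum_{|\beta|\le w}B_\beta(\vartheta)I_\beta(t)+F_*(t),\qquad\|F_*(t)\|_2\le Ct^{w+1/2}.
\]
The bound holds because $F_*$ is a finite sum of iterated integrals of bounded processes, each of weight at least $w+\frac12$. After Brownian rescaling,
\[
 g\Delta=\delta^{1/4-j^*}(Z+Z_*),\qquad
 Z=\sum_{|\beta|\le w}\delta^{|\beta|}\,gB_\beta(\vartheta)\be\,J_\beta,\qquad
 \|Z_*\|_2\le C\delta^{w+1/2}.
\]
By~\eqref{eq:isolation}, $\|Z\|_2\ge c\rho\,\delta^{|\alpha|}$. The $L^4$ and $L^2$ norms are equivalent on the finite-dimensional span of the $J_\beta$. The Paley--Zygmund inequality therefore gives $\Prob(|Z|\ge\frac12\|Z\|_2)\ge c$, while Chebyshev's inequality gives $\Prob(|Z_*|\ge\frac14\|Z\|_2)\le C\delta$.

For small $\delta$, then, $|g\Delta|\ge c\,\delta^{1/4-j^*+|\alpha|}$ with probability bounded below. If $j\le k$, the exponent is $1/4$. Otherwise $j^*=k+\frac12$, and the exponent is at most $\frac14-k-\frac12+w=\kappa+\frac14$. This proves (b).
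\end{proof}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{3pt}

\bibitem{Guo2020}
L.~Guo, ``Feedback and uncertainty: Some basic problems and results,''
\emph{Annual Reviews in Control}, vol.~49, pp.~27--36, 2020.

\bibitem{FangLoparo2002}
Y.~Fang and K.~A. Loparo, ``Stabilization of continuous-time jump linear systems,''
\emph{IEEE Transactions on Automatic Control}, vol.~47, no.~10, pp.~1590--1603, 2002.

\bibitem{CainesZhang1995}
P.~E. Caines and J.-F. Zhang, ``On the adaptive control of jump parameter systems via nonlinear filtering,''
\emph{SIAM Journal on Control and Optimization}, vol.~33, no.~6, pp.~1758--1777, 1995.

\bibitem{BercuDufourYin2009}
B.~Bercu, F.~Dufour, and G.~G. Yin, ``Almost sure stabilization for feedback controls of regime-switching linear systems with a hidden Markov chain,''
\emph{IEEE Transactions on Automatic Control}, vol.~54, no.~9, pp.~2114--2125, 2009.

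\bibitem{XueGuo2001}
F.~Xue and L.~Guo, ``Necessary and sufficient conditions for adaptive stabilizability of jump linear systems,''
\emph{Communications in Information and Systems}, vol.~1, no.~2, pp.~205--224, 2001.

\bibitem{ZGuo2026}
Z.~Guo, ``Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems,''
arXiv:2610.34197, 2026.

\bibitem{Blanchini2000}
F.~Blanchini, ``The gain scheduling and the robust state feedback stabilization problems,''
\emph{IEEE Transactions on Automatic Control}, vol.~45, no.~11, pp.~2061--2070, 2000.

\bibitem{LuoMiller2002}
L.~Luo and D.~E. Miller, ``Near optimal LQR performance for uncertain first order systems,''
in \emph{Proceedings of the International Symposium on Mathematical Theory of Networks and Systems}, 2002.

\bibitem{Vale2009}
J.~Vale, \emph{Stability and Performance for Two Classes of Time-Varying Uncertain Plants}.
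Thesis, University of Waterloo, 2009.

\bibitem{Simard2019}
J.~D. Simard, C.~Nielsen, and D.~E. Miller, ``Periodic adaptive stabilization of rapidly time-varying linear systems,''
\emph{Mathematics of Control, Signals, and Systems}, 2019. doi: 10.1007/s00498-019-0236-6.

\bibitem{Feldbaum1960}
A.~A. Feldbaum, ``Dual control theory. I,''
\emph{Automation and Remote Control}, vol.~21, pp.~874--880, 1960.

\bibitem{SilvermanMeadows1967}
L.~M. Silverman and H.~E. Meadows, ``Controllability and observability in time-variable linear systems,''
\emph{SIAM Journal on Control}, vol.~5, no.~1, pp.~64--73, 1967.

\bibitem{StroockVaradhan1972}
D.~W. Stroock and S.~R.~S. Varadhan, ``On the support of diffusion processes with applications to the strong maximum principle,''
in \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~3, pp.~333--359, 1972.

\bibitem{LiptserShiryayev1977}
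R.~S. Liptser and A.~N. Shiryayev, \emph{Statistics of Random Processes I: General Theory}.
New York: Springer-Verlag, 1977.

\bibitem{Pazy1983}
A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}.
New York: Springer-Verlag, 1983.

\bibitem{KloedenPlaten1992}
P.~E. Kloeden and E.~Platen, \emph{Numerical Solution of Stochastic Differential Equations}.
Berlin: Springer-Verlag, 1992.

\end{thebibliography}
\end{document}
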